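\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath,times}
\usepackage[colorlinks]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\tv}{{\rm d}_{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{Hit-and-run lower bounds on polytopes via time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that on every $n$-dimensional polytope with $m$ facets, and from every interior starting point, hit-and-run needs $\Omega(n^2/\log^6 m)$ steps to mix in total variation. Every such polytope also has a $2$-warm start from which $\Omega(n^2/\log(2m/n))$ steps are needed, and this second bound is sharp for $2n\le m\le 2^n$. Consequently, the $\tilde O(n^2)$ warm-start bound of Chen and Eldan~\cite{CE} cannot be improved by a power of $n$ on any isotropic polytope with $\exp(n^{o(1)})$ facets. Neither a change of affine position nor a well-chosen starting point gives such an improvement. The proof compares the walk with a reversed process built from a Gaussian bridge and an optimal transport map.
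\end{abstract}

\section{Introduction}

The \emph{hit-and-run} walk~\cite{Smith} on a convex body $K\subset\R^n$ repeatedly draws a random line through its current position and jumps to a uniform point of the resulting chord. Chen and Eldan~\cite{CE} showed that when $K$ is isotropic, the walk mixes in $\tilde O(n^2)$ steps from a warm start. They also pointed out that hit-and-run adapts its step length to the body, so that on favorable bodies, such as those with a large inscribed ball, it should do better than this worst case.

It is natural to ask how much can be gained in this way. The body at hand need not be a worst-case one, and the user is free to apply any linear map and to start from any point. These choices can matter a great deal. On the Euclidean ball, for example, some $2$-warm starts require $\Omega(n)$ steps, while $O(\log n)$ steps suffice from the center (Appendix~\ref{app:ball}). We show that on polytopes, unless the number of facets is enormous, nothing of this kind happens.

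\begin{theorem}[main theorem, informal]
Let $K\subset\R^n$ be any polytope with $m$ facets and let $x$ be any interior point of $K$. The law of hit-and-run after $T$ steps from $x$ is at total variation distance more than $1/2$ from the uniform distribution as long as
\[
T\le \frac{c\,n^2}{\log^6 m},
\]
where $c>0$ is a universal constant.
\end{theorem}

The formal statement is Theorem~\ref{thm:main} below. Our contribution has two parts.

First, we bound the \emph{best} case of the algorithm, over bodies, positions and starting points. Hit-and-run on $K$ with directions drawn from $\mathcal N(0,\Sigma)$ is a linear image of ordinary hit-and-run on $\Sigma^{-1/2}K$. The theorem therefore covers every fixed linear preconditioner, even one computed with full knowledge of $K$. For warm starts, which are the setting of~\cite{CE}, Theorem~\ref{thm:warm} determines the best possible mixing time among polytopes with at most $m$ facets, up to a constant factor, for $2n\le m\le 2^n$.

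Second, we give a method that applies far from equilibrium. A bottleneck or a small spectral gap shows only that \emph{some} start is slow, as the ball illustrates. Nor is it enough to note that chords through a typical point are short. From the center of the cube, the first step typically covers a $1/\sqrt{\log n}$ fraction of the diameter, up to a constant. We show instead that for nearly $n^2$ steps, the law of the walk is almost as spread out as a spherical Gaussian of the same radius. Since this law has to fit inside $K$, the walk stays close to the ball around $x$ that has the same volume as $K$. Almost all of the volume of a polytope lies further away.

\paragraph{Remark.} We do not expect the exponent $6$ to be optimal, and we do not prove a matching upper bound from a single point. The theorem concerns directions drawn uniformly, or from a fixed linear image of the uniform law. It is false for coordinate directions, which mix on the cube in $O(n\log n)$ steps.

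\subsection{Related work}

Lov\'asz~\cite{Lovasz} and Lov\'asz and Vempala~\cite{LV06} proved that hit-and-run mixes in $\tilde O(n^2R^2/r^2)$ steps from a warm start, where $R$ and $r$ are the outer and inner radii of $K$. For isotropic bodies, Chen and Eldan~\cite{CE} obtained $\tilde O(n^2)$ steps, with polynomial dependence on the warmness $M$ and on the inverse accuracy $1/\epsilon$. Zhang~\cite{Zhang} made this dependence polylogarithmic, and Kook and Vempala~\cite{KV} proved a bound on the spectral gap. Together with the recent proof of the Kannan--Lov\'asz--Simonovits conjecture (see~\cite{BKL}), the latter gives $O(n^2\log(2M/\epsilon))$ steps on every isotropic convex body.

The earlier lower bounds that we know of exhibit a hard instance. A cylinder shows that $n^2R^2/r^2$ is the right order for hit-and-run~\cite{LV06}. Lee and Vempala~\cite{LeeV} constructed isotropic bodies of diameter $D$ on which the ball walk needs $\tilde\Omega(n^2D)$ proper steps from a bad start. Neal, Roberts and Yuen~\cite{NRY} found the time scale $n^2$ for the stationary Metropolis walk on the cube. Most recently, Vempala~\cite{Vempala} showed that every sampler using a membership oracle needs $\Omega(n^2/\log^2n)$ queries on some convex body. That result concerns all algorithms and some body. Ours concerns one algorithm, all polytopes and all starting points, and neither implies the other.

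In terms of techniques, comparing a Markov chain with an auxiliary backward chain is a standard device in sequential Monte Carlo~\cite{DDJ}. Our estimate for shifted polytopes extends Nazarov's argument for Gaussian surface area~\cite{Nazarov,KOS} to faces of codimension two. Fang, Koike, Liu and Zhao~\cite{FKLZ} bound related Gaussian integrals under nondegeneracy assumptions on the facet normals, which we cannot make here. We use the Monge--Amp\`ere equation as in the transport proofs of Gaussian inequalities~\cite{Cordero}. The volume estimate in Lemma~\ref{lem:overlap} combines a bound on polar projection bodies due to Giannopoulos and Papadimitrakis~\cite{GP}, based on Ball's method~\cite{Ball}, with a lower bound on the surface area of polytopes, for which see Ball, B\"or\"oczky and Naor~\cite{BBN}. We include the short proofs of both.

\subsection{Formal statement of the problem and results}

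\paragraph{Target distribution.} Throughout, $n\ge2$, and a \emph{polytope} is a bounded set
\[
K=\{x\in\R^n:\ \ip{a_i}{x}\le b_i,\ i=1,\dots,m\}
\]
with nonempty interior. The $a_i$ are unit vectors and each inequality defines a different facet. In particular $m>n$. We write $\mu$ for the uniform probability measure on $K$. The body is \emph{isotropic} if $\mu$ has mean zero and identity covariance.

\paragraph{Hit-and-run.} For $x\in\intr K$ and $v\ne0$, let
\[
\ell_\pm(x,v)=\max\{r\ge0:\ x\pm rv\in K\},\qquad \ell=\ell_++\ell_-.
\]
One step from $x$ draws a standard Gaussian vector $G$, then draws $\tau$ uniformly from $[-\ell_-(x,G),\ell_+(x,G)]$, and moves to $x+\tau G$. We denote the transition kernel by $P$ and the chain by $(X_k)_{k\ge0}$. The chain is reversible with respect to $\mu$ and almost surely stays in $\intr K$.

\paragraph{Mixing time.} For an initial distribution $\nu$, let $\tmix(\epsilon,\nu)$ be the least $T$ with $\tv(\nu P^T,\mu)\le\epsilon$. We call $\nu$ \emph{$M$-warm} if $\nu\le M\mu$.

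\begin{theorem}\label{thm:main}
There are universal constants $C,c>0$ such that for every polytope $K\subset\R^n$ with $m$ facets, every $x\in\intr K$ and every $T\ge1$,
\begin{equation}\label{eq:main}
\tv(\delta_xP^T,\mu)\ \ge\ 1-\frac{C\log m}{n}\Big(\sqrt T\,\log m\,\log n+\sqrt n\,\log^{3/2}n\Big).
\end{equation}
In particular, $\tmix(1/2,\delta_x)\ge c\,n^2/\log^6m$.
\end{theorem}

\begin{theorem}\label{thm:warm}
There are universal constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Every polytope in $\R^n$ with $m$ facets has a $2$-warm distribution $\nu$ with
\[
\tmix(1/4,\nu)\ge \frac{c\,n^2}{\log(2m/n)}.
\]
\item[(ii)] For $2n\le m\le2^n$, there is an isotropic polytope with at most $m$ facets on which, for every $M$-warm $\nu$ and every $\epsilon\in(0,1)$,
\[
\tmix(\epsilon,\nu)\le \frac{C\,n^2}{\log(2m/n)}\log\frac{2M}{\epsilon}.
\]
\end{enumerate}
\end{theorem}

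The proof of Theorem~\ref{thm:main} is outlined, and reduced to two lemmas, in Section~\ref{sec:main}.

\section{Preliminaries}

\subsection{The law of one step}

We write $\gamma$ for both the standard Gaussian measure on $\R^n$ and its density, and $\gamma_s$ for the density of $\mathcal N(0,sI_n)$. Define
\[
w(x,v)=\frac{\one\{x+v\in K\}}{\ell(x,v)}.
\]
Then $0\le w\le1$, and $w(x,v)=w(x+v,-v)$ when $x$ and $x+v$ are interior points. In a step from $x$, put $t=|\tau|$ and $g={\rm sign}(\tau)G$, so that $tg=\tau G$. Since $\ell(x,tg)=\ell(x,g)/t$, the pair $(t,g)$ has density
\begin{equation}\label{eq:forward}
f_x(t,g)=\frac2t\,\gamma(g)\,w(x,tg)\qquad\text{on }(0,\infty)\times\R^n.
\end{equation}
The density of $t$ is therefore $2p(x,t)/t$, where $p(x,t)=\int w(x,tg)\,d\gamma(g)$.

\subsection{Background on Gaussian measures and convexity}

We use the following known results, in addition to basic Brunn--Minkowski theory~\cite{Schneider}.

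\paragraph{Gaussian moments.} For locally Lipschitz $H\in L^q(\gamma)$ and $q\ge2$, we have (see~\cite{Pisier})
\begin{equation}\label{eq:pisier}
\|H-\textstyle\int H\,d\gamma\|_{L^q(\gamma)}\le C\sqrt q\,\big\|\,|\nabla H|\,\big\|_{L^q(\gamma)}.
\end{equation}

\paragraph{Optimal transport.} Let $Q$ be a closed convex set with nonempty interior. The Brenier map $Z$ is the unique gradient of a convex function that pushes $\gamma$ to $\gamma(\,\cdot\mid Q)$. It is $1$-Lipschitz~\cite{Caffarelli}, and it satisfies $\gamma(y)=\gamma(Z(y))\det\nabla Z(y)/\gamma(Q)$ almost everywhere~\cite{McCann}.

\paragraph{Slabs.} The Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures~\cite{Sidak}.

\paragraph{Decompositions of the identity.} After a suitable volume-preserving linear map, the facets $F_i$ and unit normals $a_i$ of a polytope are such that $\sum_i\vol_{n-1}(F_i)\,a_ia_i^\top$ is a multiple of $I_n$~\cite{Petty}. If $c_i>0$, $\sum_ic_ia_ia_i^\top=I_n$ and $\psi\ge0$ is integrable on $\R$, then $\int\prod_i\psi(\ip{a_i}{v})^{c_i}\,dv\le(\int\psi)^n$. This is the geometric Brascamp--Lieb inequality~\cite{Ball}.

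\paragraph{Spectral gap.} If $K$ contains a ball of radius $r$ and $\mu$ has Poincar\'e constant $C_{\rm PI}$, then hit-and-run has spectral gap at least $cr^2/(n^2C_{\rm PI})$. This is~\cite[Theorem 1.1]{KV} after scaling. We need it only for Theorem~\ref{thm:warm}(ii).

\subsection{Other notation}

The letters $C,c$ denote positive universal constants that may change from line to line. We set
\[
r_K=\sqrt{\frac{n}{2\pi e}}\,\vol(K)^{1/n},\qquad \beta=\sqrt{2\log(2m/n)}>1.
\]
Up to a factor $1+o(1)$, the number $r_K$ is the radius of a ball with the same volume as $K$. Hit-and-run commutes with dilations, so in the proofs of the lower bounds we assume
\begin{equation}\label{eq:norm}
\vol(K)=(2\pi e)^{n/2},\qquad\text{that is,}\qquad r_K=\sqrt n.
\end{equation}

\section{Proof of the main theorem}\label{sec:main}

We distinguish $X_T$ from a uniform point by its distance to the starting point. The proof has two steps.
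\begin{enumerate}
\item Show that for nearly $n^2$ steps, the walk does not move noticeably further than $r_K$.
\item Show that almost all of the volume of $K$ is noticeably further than $r_K$ from any given point.
\end{enumerate}
The first step is the main part of the work.

\begin{lemma}\label{lem:confine}
Let $K$ be a polytope with $m$ facets and let $X_0=x\in\intr K$. For $T\ge1$, put
\[
\mathcal E_T=\sqrt T\,\log m\,\log n+\sqrt n\,\log^{3/2}n.
\]
Then for every $0<L\le n$,
\[
\PP\Big(\max_{k\le T}|X_k-x|>e^{L/n}r_K\Big)\le \frac{C\,\mathcal E_T}{L}.
\]
\end{lemma}

The second step says that a polytope is quantitatively far from being a ball.

\begin{lemma}\label{lem:notround}
There is a universal $c_1\in(0,1)$ such that, with $L=c_1n/\beta^2$, every polytope with $m$ facets and every $x\in\R^n$ satisfy
\[
\mu\big(\{y:\ |y-x|\le e^{L/n}r_K\}\big)\le2e^{-L/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
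Take $L$ from Lemma~\ref{lem:notround}, so that $cn/\log m\le L\le n$. Testing on the ball of radius $e^{L/n}r_K$ around $x$ gives
\[
\tv(\delta_xP^T,\mu)\ge1-C\mathcal E_T/L-2e^{-L/2}.
\]
Since $2e^{-L/2}\le4/L$ and $\mathcal E_T\ge c$, this proves~\eqref{eq:main}.

Now suppose that $1\le T\le c_2n^2/\log^6m$. Then $\log n\le\log m\le c_2^{1/6}n^{1/3}$, and the term subtracted in~\eqref{eq:main} is at most
\[
C\sqrt{c_2}+Cc_2^{1/6}n^{-1/6}\log^{3/2}n.
\]
This is less than $1/2$ for a small enough universal $c_2$. At $T=0$ the distance equals $1$. The bound on the mixing time follows.
\end{proof}

\paragraph{Overview of the rest of the proof.} Section~\ref{sec:confine} proves Lemma~\ref{lem:confine}. Section~\ref{sec:volume} estimates the overlap of a polytope with its translates, and deduces Lemma~\ref{lem:notround} and Theorem~\ref{thm:warm}.

\section{Confinement near the starting point}\label{sec:confine}

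We first describe the idea. Place the origin at the starting point and write $X_k=\sum_{i\le k}t_ig_i$ and $s_k=\sum_{i\le k}t_i^2$. If the $g_i$ were standard Gaussians independent of the $t_i$, then given the $t_i$, the point $X_k$ would have density $\gamma_{s_k}$. The reversed path would be a Gaussian bridge, in which $g_k$ has mean $t_kX_k/s_k$. We imitate this bridge by running hit-and-run backwards from a uniform point of $K$, with shifted Gaussian directions.

Shifting the direction changes the total mass of the kernel, and we have to pay for this at every step. A constant price per step would give only a linear lower bound. We show that for shifts along a certain large convex set $Q$, the price is governed by the relative step size $u_k=t_k/\sqrt{s_k}$. The sum $\sum_k u_k^2$ is only logarithmic, and this leads to a total price of about $\sqrt T$. The shift required by the bridge need not be of the permitted kind, so we move it into $Q$ by a transport map and bound the resulting error.

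In this section we may assume that $n$ exceeds a large universal constant and that $T\le n^2$, since otherwise Lemma~\ref{lem:confine} is trivial. By monotonicity we may also assume that $T\ge9$. We set $\eta=T^{-1/2}$, so that $1\le\log(1/\eta)\le\log n$.

\subsection{Construction of the reversed process}

Let $B=2\sqrt{\log(2m)}$ and
\[
Q=\big\{z\in\R^n:\ |\ip{a_i\pm a_j}{z}|\le B\,|a_i\pm a_j|\ \text{ for all } i,j\text{ and both signs}\big\}.
\]
The case $i=j$ gives $|\ip{a_i}{z}|\le B$. The set $Q$ is an intersection of at most $m^2$ symmetric slabs, each of Gaussian measure at least $1-e^{-B^2/2}=1-1/(4m^2)$. Hence $\gamma(Q)\ge1/2$. Note that $Q$ does not change when $K$ is translated. The following lemma, proved in Subsection~\ref{sub:shift}, is the only estimate in this section that uses the number of facets.

\begin{lemma}\label{lem:shift}
There is a number $\Lambda$ with $1\le\Lambda\le C\log m$ such that for all $x\in\intr K$, $t>0$ and $z\in Q$, the function
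\[
\varphi(\delta)=\int w\big(x,t(g+\delta z)\big)\,d\gamma(g)
\]
satisfies $|\varphi'|\le2\Lambda\sqrt\varphi$ on $\R$. In particular,
\[
\sqrt{\varphi(\delta)}\le\sqrt{p(x,t)}+\Lambda|\delta|
\qquad\text{and}\qquad
\Big|\int\ip gz\,w(x,tg)\,d\gamma(g)\Big|\le2\Lambda\sqrt{p(x,t)}.
\]
\end{lemma}

The next lemma provides a substitute for the identity map that takes values in $Q$.

\begin{lemma}\label{lem:map}
There is a $1$-Lipschitz map $Z:\R^n\to Q$ with $Z(0)=0$ such that, for almost every $y$,
\[
2\big(n-\dv Z(y)\big)+|Z(y)|^2-|y|^2\le2\log2.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the Brenier map from $\gamma$ to $\gamma(\,\cdot\mid Q)$. By uniqueness and the symmetry of $Q$, it is odd. The matrix $\nabla Z$ is positive semidefinite, so
\[
\dv Z-n\ \ge\ \log\det\nabla Z=\tfrac12\big(|Z|^2-|y|^2\big)+\log\gamma(Q).\qedhere
\]
\end{proof}

We now define one reversed step. Let $y\in\intr K$ and $s>0$. For $0<t<\sqrt s$, write
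\[
u=\frac t{\sqrt s},\qquad \hat y=\frac y{\sqrt s},\qquad
v=\begin{cases}Z(\hat y)&\text{if }u\le1/2,\\ \hat y&\text{if }u>1/2,\end{cases}
\qquad \kappa(u)=10\Lambda\Big(\frac{u^2}{\eta}+\eta\log\frac1\eta\Big),
\]
and set
\begin{equation}\label{eq:backward}
q_{y,s}(t,g)=\frac2t\,\gamma_{1-u^2}(g-uv)\,w(y,-tg)\,e^{-\kappa(u)}.
\end{equation}
We set $q_{y,s}(t,g)=0$ for all other values of $y,s,t$. With $\bar u=\min\{u,\eta\}$, we will twice use the elementary bounds
\begin{equation}\label{eq:ubar}
\frac{u^2}{\bar u}\le\eta+\frac{u^2}\eta,\qquad \int_0^1\bar u\,\frac{du}u\le2\eta\log\frac1\eta.
\end{equation}

\begin{lemma}\label{lem:mass}
For all $y$ and $s$, we have $\iint q_{y,s}(t,g)\,dg\,dt\le1$.
\end{lemma}

\begin{proof}
Let $I(t)=\int\gamma_{1-u^2}(g-uv)\,w(y,-tg)\,dg$. Suppose first that $u\le1/2$, and put $t'=t\sqrt{1-u^2}$ and $\delta=u/\sqrt{1-u^2}\le2u$. The substitution $g=uv-\sqrt{1-u^2}\,g'$ gives $I(t)=\int w(y,t'(g'-\delta v))\,d\gamma(g')$. Since $v\in Q$, Lemma~\ref{lem:shift} and the Cauchy--Schwarz inequality yield
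\[
I(t)\le\big(\sqrt{p(y,t')}+2\Lambda u\big)^2\le\big(p(y,t')+\Lambda\bar u\big)\Big(1+\frac{4\Lambda u^2}{\bar u}\Big).
\]
If $u>1/2$, then simply $I(t)\le1\le\Lambda\bar u\,(1+4\Lambda u^2/\bar u)$. By~\eqref{eq:ubar} and the bound $1+2u^2\le e^{2\Lambda u^2/\eta}$, both cases give
\[
I(t)\,e^{-6\Lambda(\eta+u^2/\eta)}\le\one\{u\le\tfrac12\}\,\frac{p(y,t')}{1+2u^2}+\Lambda\bar u.
\]
On $\{u\le1/2\}$ the map $t\mapsto t'$ is increasing, and
\[
\frac{dt}t=\frac{1-u^2}{1-2u^2}\,\frac{dt'}{t'}\le(1+2u^2)\,\frac{dt'}{t'}.
\]
Since $2p(y,t')/t'$ is a probability density and $dt/t=du/u$, we obtain
\[
\int_0^{\sqrt s}\frac2t\,I(t)\,e^{-6\Lambda(\eta+u^2/\eta)}\,dt\le1+4\Lambda\eta\log\frac1\eta\le e^{4\Lambda\eta\log(1/\eta)}.
\]
Finally, $\kappa(u)\ge6\Lambda(\eta+u^2/\eta)+4\Lambda\eta\log(1/\eta)$.
\end{proof}

Next we compare a forward step with its reversal. Consider a step from $x$ to $y=x+tg$ in which the clock advances from $s>0$ to $s'=s+t^2$. Put $u=t/\sqrt{s'}$ and $\hat y=y/\sqrt{s'}$. Gaussian conditioning gives the identity
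\[
\gamma_s(x)\,\gamma(g)=\gamma_{s'}(y)\,\gamma_{1-u^2}(g-u\hat y).
\]
The factors $w$ in~\eqref{eq:forward} and~\eqref{eq:backward} agree, so
\begin{equation}\label{eq:ratio}
\frac{q_{y,s'}(t,g)}{f_x(t,g)}=\frac{\gamma_s(x)}{\gamma_{s'}(y)}\,e^{-\kappa(u)-D},
\qquad
D=\one\{u\le\tfrac12\}\,\frac{|g-uZ(\hat y)|^2-|g-u\hat y|^2}{2(1-u^2)}.
\end{equation}
The Gaussian factors telescope along a path, and $D$ is the error caused by the transport map. We also record that
\begin{equation}\label{eq:radial}
\frac{|y|^2}{s'}=(1-u^2)\frac{|x|^2}s+u^2|g|^2+2D',\qquad D'=\frac{t\ip gx}{s'}.
\end{equation}
The following lemma controls both error terms. It is proved in Subsection~\ref{sub:onestep}.

\begin{lemma}\label{lem:onestep}
Suppose that $0\in K$, $x\in\intr K$, $s>0$ and $|x|^2\le2ns$. Let $(t,g)$ have density $f_x$ and put $U=\E u^2+n^{-3}$. Then $D\le\xi+\rho$ for random variables $\xi$ and $\rho\ge0$ with
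\[
\E\xi=0,\qquad \E\xi^2\le C\,U\,n\log n,\qquad \E\rho\le C\,U\sqrt{n\log n}+C\,\E\kappa(u).
\]
The same statement holds with $D'$ in place of $D$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:confine}}

We may assume that $L\ge C_0\mathcal E_T$ for a large universal $C_0$. Let $(t_k,g_k)$ be the $k$-th step, so that $X_k=X_{k-1}+t_kg_k$.

\paragraph{Step 1: the likelihood ratio.} Fix $1\le j\le N\le T$. Translate the origin to $X_{j-1}$, and for $k\ge j$ put $s_k=\sum_{i=j}^kt_i^2$. For $k>j$, let $u_k,D_k,D_k'$ be the quantities in~\eqref{eq:ratio} and~\eqref{eq:radial} for the $k$-th step, with $s=s_{k-1}$. Define
\[
\mathcal R_{j,N}=\frac{\one\{s_N\le4n^2\}}{4n^2\vol(K)}\cdot
\frac{2t_j^{n+1}\prod_{k=j+1}^Nq_{X_k,s_k}(t_k,g_k)}{\prod_{k=j}^Nf_{X_{k-1}}(t_k,g_k)}.
\]
We claim that $\E\mathcal R_{j,N}\le1$. Given $X_{j-1}$, the product in the denominator is the joint density of steps $j,\dots,N$, so it cancels in the expectation. With the later steps fixed, change variables from $(t_j,g_j)$ to $(s_N,X_N)$. This map is injective and has Jacobian $2t_j^{n+1}$. In the new variables, $(X_k,s_k)$ depends only on $(X_N,s_N)$ and on the steps after the $k$-th. We can thus integrate out $(t_k,g_k)$ for $k=j+1,\dots,N$, in this order, and by Lemma~\ref{lem:mass} each integral is at most $1$. What remains is the uniform density on $(0,4n^2]\times K$. This proves the claim.

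By~\eqref{eq:forward}, we have $f_{X_{j-1}}(t_j,g_j)\le2\gamma(g_j)/t_j=2t_j^{n-1}\gamma_{s_j}(X_j)$. By~\eqref{eq:norm}, we have $\vol(K)\gamma_s(y)\le(|y|/\sqrt n)^{-n}$ for every $s$, the maximum being at $s=|y|^2/n$. Hence~\eqref{eq:ratio} shows that on $\{s_N\le4n^2\}$, in the original coordinates,
\begin{equation}\label{eq:LR}
\mathcal R_{j,N}\ge\frac{t_j^2}{4n^2}\Big(\frac{|X_N-X_{j-1}|}{\sqrt n}\Big)^n\exp\Big(-\sum_{k=j+1}^N\big(\kappa(u_k)+D_k\big)\Big).
\end{equation}

Let $\mathcal G$ be the event that $\mathcal R_{j,N}\le n^5$ for all $j\le N\le T$, and that $t_k\le2$ and $|g_k|^2\le5n/4$ for all $k\le T$. The first condition fails with probability at most $T^2n^{-5}\le1/n$. For the second, note that at every interior point $y$,
\[
p(y,t)\le\gamma\big((K-y)/t\big)\le(2\pi)^{-n/2}t^{-n}\vol(K)=(\sqrt e/t)^n,
\]
so $\PP(t_k>2)\le e^{-cn}$. Finally, $|g_k|^2$ has the $\chi^2_n$ distribution. Altogether, $\PP(\mathcal G)\ge1-2/n$.

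\paragraph{Step 2: the accumulated error.} The starting point may be arbitrarily close to the boundary, so we discard an initial run of very short steps. Let $J$ be the first $k\le T$ with $t_k\ge n^{-3}$, and let $J=T+1$ if there is none. On $\mathcal G$,
\begin{equation}\label{eq:before}
|X_k-x|\le Tn^{-3}\sqrt{5n/4}\le2/\sqrt n\qquad\text{for }k<J.
\end{equation}
When $J\le T$, we use the notation of Step 1 with $j=J$, and put $Y_k=|X_k-X_{J-1}|^2/s_k$. Let $\sigma$ be the first $k\ge J$ at which $Y_k>2n$, or $s_k>4n^2$, or $k=T$. When $J=T+1$, set $\sigma=T$, so that the sums below are empty. Since $u_k^2=1-s_{k-1}/s_k\le\min\{1,\log(s_k/s_{k-1})\}$, we always have
\begin{equation}\label{eq:clock}
\sum_{J<k\le\sigma}u_k^2\le1+\log(4n^8),\qquad\text{and hence}\qquad\sum_{J<k\le\sigma}\kappa(u_k)\le C\Lambda\sqrt T\log n\le C\mathcal E_T.
\end{equation}

The event $\{J<k\le\sigma\}$ is determined by the first $k-1$ steps. On this event Lemma~\ref{lem:onestep} applies conditionally on those steps, and gives $D_k\le\xi_k+\rho_k$. Set $\xi_k=\rho_k=0$ off this event, and let
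\[
W=\max_{N\le T}\Big|\sum_{k\le N}\xi_k\Big|+\sum_{k\le T}\rho_k.
\]
Define $W'$ in the same way from the $D_k'$. By~\eqref{eq:clock} and $T\le n^2$, the conditional quantities $U$ of Lemma~\ref{lem:onestep} have expected sum at most $C\log n$. Doob's $L^2$ inequality then gives
\[
\E W+\E W'\le C\sqrt n\,\log n+C\sqrt n\,\log^{3/2}n+C\mathcal E_T\le C\mathcal E_T.
\]
By Markov's inequality, the event $\mathcal G'=\mathcal G\cap\{W\le L/8,\ W'\le L/8\}$ has probability at least $1-C\mathcal E_T/L$.

\paragraph{Step 3: conclusion.} We work on $\mathcal G'$. If $J=T+1$, then~\eqref{eq:before} already gives the required bound, so assume that $J\le T$.

We first show that $\sigma=T$. We have $Y_J=|g_J|^2\le5n/4$, and iterating~\eqref{eq:radial} gives
\[
Y_\sigma-\frac{5n}4\le2\sum_{J<k\le\sigma}\omega_kD_k',\qquad\omega_k=\prod_{k<i\le\sigma}(1-u_i^2).
\]
The weights $\omega_k$ are nonnegative and nondecreasing, and $\omega_\sigma=1$. The weighted sum, if nonempty, is therefore a convex combination of the tail sums $\sum_{k=i}^\sigma D_k'$, each of which is at most $2W'$. Thus $Y_\sigma\le5n/4+L/2<2n$. Also $s_\sigma\le4T\le4n^2$, so indeed $\sigma=T$.

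Now for $J\le N\le T$, the bounds~\eqref{eq:LR} and~\eqref{eq:clock} give
\[
n\log\frac{|X_N-X_{J-1}|}{\sqrt n}\le\log(4n^{13})+C\mathcal E_T+W\le\frac L2,
\]
provided that $C_0$ is large enough. Together with~\eqref{eq:before} and $L\ge4$, this yields
\[
\max_{N\le T}|X_N-x|\le\sqrt n\,\big(e^{L/(2n)}+2/n\big)\le\sqrt n\,e^{L/n},
\]
which proves the lemma.\qed

\subsection{Stability under shifts: Proof of Lemma~\ref{lem:shift}}\label{sub:shift}

We bound the second derivative of $\varphi$ and then use the fact that $\varphi$ is nonnegative. The main point is the following estimate, which is uniform in the offsets of the facets and in the angles between them.

\begin{lemma}\label{lem:second}
Let $S$ be a polytope whose outer unit normals belong to $\{\pm a_1,\dots,\pm a_m\}$, and let $z\in Q$. Then
\[
\Big|\frac{d^2}{d\delta^2}\,\gamma(S-\delta z)\Big|\le CB^4\qquad\text{for all }\delta\in\R.
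\]
\end{lemma}

\begin{proof}
Translates of $S$ have the same normals, so we may take $\delta=0$. The derivative is then $\int_S\partial_z^2\gamma$. For a face $F$ of $S$, let $\gamma[F]$ denote the integral of the density $\gamma$ over $F$, with respect to Lebesgue measure on the affine hull of $F$. We use the letter $F$ for facets and $R$ for ridges, that is, faces of dimension $n-2$. There are at most $2m$ facets and at most $2m^2$ ridges.

Suppose that the facet $F$ has outer normal $a_F$ and lies in $\{\ip{a_F}g=b_F\}$. The divergence theorem gives $\int_S\partial_z^2\gamma=\sum_F\ip{a_F}z\int_F\partial_z\gamma$. On each facet, split $z$ into its normal and tangential parts, and apply the divergence theorem within $F$ to the tangential part. We obtain
\begin{equation}\label{eq:div}
\int_S\partial_z^2\gamma=-\sum_F\ip{a_F}z^2\,b_F\,\gamma[F]+\sum_R\Theta_R\,\gamma[R],
\end{equation}
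where $\Theta_R$ is computed as follows. Let $a,a'$ be the normals of the two facets that contain $R$, and let $\theta=\theta_R\in(0,\pi)$ be the angle between them. The outer normal of $R$ within the first facet is $(a'-a\cos\theta)/\sin\theta$, and symmetrically for the second. Therefore
\begin{align*}
\Theta_R&=\frac{2\ip az\ip{a'}z-\cos\theta\,\big(\ip az^2+\ip{a'}z^2\big)}{\sin\theta}\\
&=\frac{(1-\cos\theta)\ip{a+a'}z^2-(1+\cos\theta)\ip{a-a'}z^2}{2\sin\theta}.
\end{align*}
Since $z\in Q$ and $|a\pm a'|^2=2(1\pm\cos\theta)$, each of the two terms in the last numerator lies in $[0,2B^2\sin^2\theta]$. Hence $|\Theta_R|\le B^2\theta_R$. In view of~\eqref{eq:div}, it remains to show that
\begin{equation}\label{eq:nazarov}
\sum_F|b_F|\,\gamma[F]\le CB^2,\qquad\sum_R\theta_R\,\gamma[R]\le CB^2.
\end{equation}

We follow Nazarov. To each face, attach the set of points whose nearest point in $S$ lies in the relative interior of that face. This set is the orthogonal sum of the relative interior and the normal cone. These sets are disjoint, so their Gaussian measures add up to at most $1$.

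For a facet with $|b_F|\le B$, the attached set has measure
\[
\gamma[F]\int_0^\infty e^{-b_Fr-r^2/2}\,dr\ge\frac{e^{-3/2}}B\,\gamma[F].
\]
Such facets therefore contribute at most $CB^2$ to the first sum. Every other facet contributes at most $|b_F|e^{-b_F^2/2}\le B/(4m^2)$.

For a ridge, let $d_R$ be the distance from the origin to its affine hull. The normal cone is a planar sector of angle $\theta_R$. If $d_R\le B$, the attached set has measure at least
\[
\gamma[R]\,\theta_R\int_0^\infty re^{-d_Rr-r^2/2}\,dr\ge\frac{e^{-3/2}}{2B^2}\,\theta_R\,\gamma[R].
\]
Such ridges contribute at most $CB^2$ to the second sum. Every other ridge contributes at most $e^{-d_R^2/2}\le1/(4m^2)$. This proves~\eqref{eq:nazarov}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Write $\ell_\pm=\ell_\pm(x,tg)$. Direct integration shows that
\[
w(x,tg)=\int_0^\infty\!\!\int_1^\infty\one\{\ell_-<r_1\}\,\one\{1\le\ell_+<r_2\}\,\frac{2\,dr_2\,dr_1}{(r_1+r_2)^3},
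\]
and the mixing measure here has total mass $1$. The sets $\{g:\ell_\pm\ge r\}=\pm(K-x)/(rt)$ are polytopes with normals $\pm a_i$. The product of indicators above is thus a signed sum of four indicators of polytopes covered by Lemma~\ref{lem:second}. It follows that $|\varphi''|\le2\Lambda^2$ with $\Lambda=CB^2\ge1$. For all $\delta,r\in\R$, we now have
\[
0\le\varphi(\delta+r)\le\varphi(\delta)+r\varphi'(\delta)+\Lambda^2r^2,
\]
which forces $\varphi'^2\le4\Lambda^2\varphi$. The two consequences follow because $\varphi>0$, $\varphi(0)=p(x,t)$ and $\varphi'(0)=\int\ip gz\,w(x,tg)\,d\gamma(g)$.
\end{proof}

\subsection{Analysis of one step: Proof of Lemma~\ref{lem:onestep}}\label{sub:onestep}

Here $x$ and $s$ are fixed, while $u=t/\sqrt{s+t^2}$ and $\hat x=x/\sqrt{s+t^2}$ are functions of $t$. We have $|\hat x|^2\le2n$ and $\hat y=\hat x+ug$. On $\{u\le1/2\}$, we have $dt/t=(1-u^2)^{-1}du/u\le2\,du/u$.

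Let $\zeta(y)=y-Z(y)$. Expanding the squares in~\eqref{eq:ratio} gives $D=D_{\rm I}+D_{\rm II}+D_{\rm III}$. All three terms vanish for $u>1/2$, and otherwise
\[
D_{\rm I}=\frac{t\ip gx}s,\qquad D_{\rm II}=-\frac{u\ip g{Z(\hat x)}}{1-u^2},\qquad D_{\rm III}=\frac{u^2H_t(g)}{2(1-u^2)},
\]
where
\[
H_t(g)=\frac2u\big\langle g,\zeta(\hat x+ug)-\zeta(\hat x)\big\rangle+|Z(\hat x+ug)|^2-|\hat x+ug|^2.
\]

\paragraph{Truncation.} Let $q=\lceil3\log n\rceil$ and $A=C_1\sqrt{n\log n}$, with $C_1$ a large universal constant. Call a function $V\ge0$ on $\R^n$ \emph{moderate} if $\|V\|_{L^q(\gamma)}\le A/e$. For example, $|\ip\cdot z|$ is moderate when $|z|^2\le2n$. A moderate function satisfies
\begin{equation}\label{eq:tail}
\int V^i\,\one\{V>A\}\,d\gamma\le A^ie^{-q}\le A^in^{-3},\qquad i=1,2.
\end{equation}
Suppose that $V_t$ is moderate for every $t$ with $u\le1/2$. We split according to whether $V_t\le A$ and use $f_x(t,g)\le2\gamma(g)/t$, to get
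\begin{equation}\label{eq:trunc}
\E\big[u^2V_t(g)^i\,\one\{u\le\tfrac12\}\big]\le A^i\,\E u^2+A^in^{-3}\int_{u\le1/2}2u^2\,\frac{dt}t\le CA^iU,\qquad i=1,2.
\end{equation}

\paragraph{The terms $D_{\rm I}$ and $D'$.} For these terms we use the description of the step by $(\tau,G)$. Let $\Gamma=\ip Gx/\sqrt s$, so that $|\Gamma|$ is a moderate function of $G$. Both terms have the form $\chi(\tau/\sqrt s)\,\Gamma$, with $\chi(r)=r\one\{r^2\le1/3\}$ and $\chi(r)=r/(1+r^2)$ respectively. In both cases $|\chi(r)|\le\min\{|r|,1\}$ and $|\chi(r)-r|\le2r^2$.

Let $\lambda=\min\{\ell(x,G)/\sqrt s,1\}$ and $\lambda_\pm=\min\{\ell_\pm(x,G)/\sqrt s,1\}$. Given $G$, we have $|\tau|\ge\ell(x,G)/4$ with probability at least $1/2$, so $\E\lambda^2\le64\,\E u^2$. By~\eqref{eq:tail},
\begin{equation}\label{eq:lambda}
\E\big[\lambda^2|\Gamma|^i\big]\le CA^iU,\qquad i=1,2.
\end{equation}
Since $|\chi(\tau/\sqrt s)|\le\lambda$, the second moments of $D_{\rm I}$ and $D'$ are at most $CA^2U$.

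For the means, considering separately the cases $\lambda<1$ and $\lambda=1$ gives
\[
\Big|\E\big[\chi(\tau/\sqrt s)\mid G\big]-\frac{\lambda_+-\lambda_-}2\Big|\le2\lambda^2.
\]
By~\eqref{eq:lambda} and the symmetry $G\mapsto-G$, each of the two means is at most $\E[\lambda_+\Gamma]+CAU$. Let $\|\cdot\|$ be the gauge of $K-x$, so that $\lambda_+=1/\max\{\sqrt s\,\|G\|,1\}$ is a Lipschitz function of $G$. Because $0\in K$, we have $\|-x\|\le1$, and thus $\|G+\delta x\|\ge\|G\|-\delta$ for $\delta>0$. The derivative of $\lambda_+$ with respect to $G$ in the direction $x$ is therefore at most $\sqrt s\,\lambda_+^2$. Gaussian integration by parts gives $\E[\lambda_+\Gamma]\le\E\lambda_+^2\le CU$. We conclude that
\[
\E D_{\rm I}\le CAU,\qquad\E D'\le CAU.
\]

\paragraph{The term $D_{\rm II}$.} Since $|Z(\hat x)|\le|\hat x|$, the bound~\eqref{eq:trunc} gives $\E D_{\rm II}^2\le CA^2U$. For fixed $t$, the vector $Z(\hat x)$ is a fixed element of $Q$. Lemma~\ref{lem:shift} and~\eqref{eq:ubar} then give
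\[
|\E D_{\rm II}|\le C\Lambda\int_{u\le1/2}u\sqrt{p(x,t)}\,\frac{dt}t
\le C\Lambda\int_{u\le1/2}\Big(\frac{u^2}{\bar u}\,p(x,t)+\bar u\Big)\frac{dt}t\le C\,\E\kappa(u).
\]

\paragraph{The term $D_{\rm III}$.} Fix $t$ with $u\le1/2$. By Gaussian integration by parts and Lemma~\ref{lem:map},
\[
\int H_t\,d\gamma=\int\Big(2\dv\zeta(\hat y)+|Z(\hat y)|^2-|\hat y|^2\Big)\,d\gamma(g)\le2\log2.
\]
The maps $Z$ and $\zeta$ are $2$-Lipschitz and vanish at $0$, so $|\nabla H_t(g)|\le C(|g|+\sqrt n)$. By~\eqref{eq:pisier}, the positive part $(H_t)_+$ is moderate when $C_1$ is large enough. Now~\eqref{eq:trunc} gives $\E(D_{\rm III})_+\le CAU$.

\medskip
The lemma follows by taking, for $D$,
\[
\xi=D_{\rm I}+D_{\rm II}-\E[D_{\rm I}+D_{\rm II}],\qquad\rho=\big(\E[D_{\rm I}+D_{\rm II}]\big)_++(D_{\rm III})_+,
\]
and by taking $\xi=D'-\E D'$ and $\rho=(\E D')_+$ for $D'$.\qed

\section{Volume estimates for polytopes}\label{sec:volume}

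\subsection{Overlap of a polytope with its translates}

Let $F_1,\dots,F_m$ be the facets of $K$, and define
\[
\pi_i=\frac{\vol_{n-1}(F_i)}{\vol(K)},\qquad h(v)=\sum_i\pi_i\,|\ip{a_i}v|.
\]

\begin{lemma}\label{lem:overlap}
Under the normalization~\eqref{eq:norm}, for all $v\in\R^n$ and $r>0$,
\[
\frac{\vol(K\cap(K+v))}{\vol(K)}\le e^{-h(v)/2}
\qquad\text{and}\qquad
\gamma(\{h\le r\})\le\Big(\frac{C\beta r}n\Big)^n.
\]
\end{lemma}

\begin{proof}
The function $\delta\mapsto\vol(K\cap(K+\delta v))$ is logconcave. Its right derivative at $0$ is $-|v|$ times the volume of the projection of $K$ onto $v^\perp$. By Cauchy's projection formula, this equals $-\vol(K)h(v)/2$. The first inequality follows.

The same description of $h$ shows that $\vol(\{h\le r\})$ does not change when a volume-preserving linear map is applied to $K$. To bound this volume, we may therefore assume that $\sum_i\pi_ia_ia_i^\top=(\Pi/n)I_n$, where $\Pi=\sum_i\pi_i$. The Brascamp--Lieb inequality with $c_i=n\pi_i/\Pi$ and $\psi(y)=e^{-\Pi|y|/n}$ gives
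\[
\vol(\{h\le r\})=\frac{r^n}{n!}\int e^{-h}\le\frac{r^n}{n!}\Big(\frac{2n}\Pi\Big)^n\le\Big(\frac{2er}\Pi\Big)^n.
\]
To bound $\Pi$ from below, let $Q_0=\{z:|\ip{a_i}z|\le\beta\text{ for all }i\}$. By \v Sid\'ak's inequality,
\[
(2\pi)^{-n/2}\vol(Q_0)\ge\gamma(Q_0)\ge\Big(1-\frac n{2m}\Big)^m\ge e^{-n}.
\]
Minkowski's first inequality now yields
\[
\beta\,\Pi\ge\sum_i\pi_i\max_{z\in Q_0}\ip{a_i}z\ge n\Big(\frac{\vol(Q_0)}{\vol(K)}\Big)^{1/n}\ge e^{-3/2}n.
\]
Since Gaussian measure is at most Lebesgue measure, the second inequality follows.
\end{proof}

\subsection{Distance of a typical point: Proof of Lemma~\ref{lem:notround}}

By Lemma~\ref{lem:overlap}, there is a universal $c_0\in(0,1)$ such that, with $\varepsilon=c_0/\beta<1$, we have $\gamma(\{h\le\sqrt2\,\varepsilon n\})\le e^{-n}$. For a standard Gaussian vector $G$, it follows that
\[
\E e^{-\varepsilon h(G)/\sqrt2}\le e^{-n}+e^{-\varepsilon^2n}\le2e^{-\varepsilon^2n}.
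\]
Set $c_1=c_0^2/4$, so that $L=\varepsilon^2n/4$. Let $K'$ be the part of $K$ within distance $e^{L/n}\sqrt n$ of $x$, which we may assume to have positive volume. Let $X$ be uniform on $K'$ and independent of $G$, and let $\phi$ be the density of $X+\varepsilon G$. By Lemma~\ref{lem:overlap},
\[
\int\phi^2=\frac{\E\vol\big(K'\cap(K'+\sqrt2\,\varepsilon G)\big)}{\vol(K')^2}\le\frac{2e^{-\varepsilon^2n}}{\mu(K')^2\vol(K)}.
\]
On the other hand, $\E|X+\varepsilon G-x|^2\le n(e^{2L/n}+\varepsilon^2)$. Gaussians maximize entropy for a given second moment, so Jensen's inequality and~\eqref{eq:norm} give
\[
\int\phi^2\ge\exp\Big(\int\phi\log\phi\Big)\ge\big(2\pi e\,(e^{2L/n}+\varepsilon^2)\big)^{-n/2}\ge\frac{e^{-L-\varepsilon^2n/2}}{\vol(K)}.
\]
Comparing the two bounds, we find $\mu(K')^2\le2e^{L-\varepsilon^2n/2}=2e^{-L}$.\qed

\subsection{Warm starts: Proof of Theorem~\ref{thm:warm}}

For warm starts it is enough to study the stationary chain, through a standard test-function argument.

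\begin{lemma}\label{lem:jump}
Let $K$ be a convex body and let $X_0\sim\mu$. If $\E|X_1-X_0|^2\le\delta\tr\Cov(\mu)$, then there is a $2$-warm $\nu$ with $\tmix(1/4,\nu)\ge c/\delta$.
\end{lemma}

\begin{proof}
By averaging over the coordinates, we find an affine function $\psi$ with variance $1$ and median $0$ under $\mu$ such that $\E(\psi(X_1)-\psi(X_0))^2\le\delta$. Reversibility and the inequality $1-r^T\le T(1-r)$ on $[-1,1]$ give $\E(\psi(X_T)-\psi(X_0))^2\le T\delta$. A logconcave density on $\R$ with variance $1$ is bounded by $1$~\cite[Lemma 5.5]{LV07}. Hence for $T\le2^{-15}/\delta$,
\[
\PP\big(\psi(X_0)>0,\ \psi(X_T)\le0\big)\le\frac1{32}+32^2\,T\delta\le\frac1{16}.
\]
Starting from $\nu=\mu(\,\cdot\mid\psi>0)$, the set $\{\psi\le0\}$ thus has probability at most $1/8$ at time $T$. The distance to $\mu$ is at least $3/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
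(i) We may assume that $n\ge5$, since for bounded $n$ it suffices to take $\nu$ uniform on half of $K$. Under~\eqref{eq:norm}, the entropy of $\mu$ equals that of $\gamma$, so $\tr\Cov(\mu)\ge n$. For $X_0\sim\mu$, Lemma~\ref{lem:overlap} gives $\PP(\ell_\pm(X_0,G)\ge r\mid G)\le e^{-rh(G)/2}$, and hence $\E[\tau^2\mid G]\le16/h(G)^2$. The same lemma gives $\E h(G)^{-4}\le C(\beta/n)^4$. By the Cauchy--Schwarz inequality,
\[
\E|X_1-X_0|^2\le16\,\E\frac{|G|^2}{h(G)^2}\le\frac{C\beta^2}n\le\frac{C\beta^2}{n^2}\tr\Cov(\mu).
\]
Now apply Lemma~\ref{lem:jump}.

(ii) Let $k=\lfloor\log_2(m/n)\rfloor$, so that $1\le k\le n$ and $k\ge c\log(2m/n)$. Divide the coordinates as evenly as possible into $\lceil n/k\rceil$ blocks. Each block has size between $k/3$ and $k$. Let $K$ be the product of the isotropic cross-polytopes on these blocks. It is isotropic and has at most $n2^k\le m$ facets.

The isotropic cross-polytope in $\R^d$ is the $\ell_1$ ball of radius $\sqrt{(d+1)(d+2)/2}$, whose inradius is at least $\sqrt{d/2}$. So $K$ contains a ball of radius $\sqrt{k/6}$. The Poincar\'e constant of each factor is at most $C$ by Sodin's theorem~\cite{Sodin}, and the same holds for $K$ by tensorization. By~\cite{KV}, the spectral gap of $P$ is at least $ck/n^2$. The operator $P$ is an average of orthogonal projections and is therefore positive semidefinite. Hence $\tv(\nu P^T,\mu)\le\sqrt M\,e^{-ckT/n^2}$ for every $M$-warm $\nu$.
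\end{proof}

\appendix
\section{Hit-and-run on the Euclidean ball}\label{app:ball}

This example shows that Theorem~\ref{thm:main} does not extend to all convex bodies. It also shows that a lower bound for the worst warm start does not imply one for every starting point.

\begin{proposition}
Let $K$ be the unit ball in $\R^n$, with $n\ge20$. Then $\tmix(1/4,\delta_0)\le C\log n$, while $\tmix(1/4,\nu)\ge cn$ for some $2$-warm $\nu$.
\end{proposition}

\begin{proof}
Let $V_k=n(1-|X_k|^2)$. The chord through $x$ in a unit direction $\theta$ has squared half-length $1-|x|^2+\ip x\theta^2$. Hence $(V_k)$ is a Markov chain, with
\[
V_{k+1}=\big(V_k+n\ip{X_k}\theta^2\big)(1-S^2),
\]
where $\theta$ is uniform on the sphere and $S$ is uniform on $[-1,1]$, independently. In particular, $\E[V_{k+1}\mid V_k]\le\frac23(V_k+1)$.

If $V_k\le10$, then $|X_k|^2\ge1/2$, and $n\ip{X_k}\theta^2\in[1/8,10]$ with probability at least $c$. The density of $1-S^2$ is at least $1/2$ on $(0,1)$, so $V_{k+1}$ has conditional density at least $c$ on $(0,1/8)$. These drift and minorization conditions hold with universal constants. By Harris' theorem~\cite{HM}, the law of $V_k$ is within $C(1+V_0)e^{-ck}$ of stationarity in total variation. When $X_0=0$, we have $V_0=n$, and the law of $X_k$ is rotation invariant. The same bound therefore holds for $X_k$, which proves the first claim.

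In stationarity $\E V_0\le2$, so $\E|X_1-X_0|^2\le12/n$. Since $\tr\Cov(\mu)=n/(n+2)$, the second claim follows from Lemma~\ref{lem:jump}.
\end{proof}

\end{document}
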